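\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\bf Closing the Lee Bounds:\\ Point Identification without Monotonicity in a Sample Selection Model with Symmetric Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under sample selection, the treatment effect for always-takers is usually bounded rather than estimated. Okamoto (2025) narrowed the bounds by assuming that the always-takers' treated outcome is symmetrically distributed. This study shows that the bounds close when symmetry holds in every observed stratum. The shapes may be unknown and unrelated, and no monotonicity, excluded variable or covariate is used. Under a mild condition on the shapes, and for almost all shares and centres, the effect is point identified if always-takers make up at least half of the selected sample in one arm. The threshold of one half is exact. Under noncompliance, the same argument identifies the complier effect without monotonicity or the exclusion restriction. We construct a root-$n$ normal estimator whose variance approaches the semiparametric efficiency bound, and a confidence interval that is valid in finite samples. At normal data, where the rate falls to $1/\sqrt{\log n}$, this interval has the shortest possible length to first order.
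\end{abstract}

\section{Introduction}

Randomisation does not identify a treatment effect when the treatment also determines whose outcome is observed. The individuals selected in an arm come from two latent groups: the always-takers, who would be selected in either arm, and those who are selected in that arm only. The observed outcome distribution is therefore a mixture,
\[
\text{observed}=p\times\text{always-takers}+(1-p)\times\text{others},
\]
in which both components and the weight are unknown. The tradition of \citet{Heckman} resolves selection with a parametric model or an excluded variable. \citet{Lee} instead assumed that selection is monotone in the treatment, which determines $p$, and bounded the always-takers' mean by trimming.

\citet{Okamoto} took up the two usual objections to these bounds, that monotonicity may fail and that the bounds are wide. For the first, the researcher supplies a lower bound on the probability of a monotone response. For the second, the always-takers' treated outcome is assumed to be symmetrically distributed. The result is still an interval, and its width depends on a number that the researcher must choose. This raises the question of whether a nonparametric shape restriction can remove both problems altogether.

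This article shows that it can. The reasons for expecting symmetry among always-takers, such as the form of log wages and test scores, often apply to the other selected individuals as well. We therefore assume symmetry in each observed stratum, and leave the four shapes otherwise unknown and unrelated. Two reflections generate a translation, so this assumption implies infinitely many periodic moment conditions that are free of the shapes. They yield three results.

First, we obtain the sharp identified set for every distribution of the data (Theorem~\ref{thm:split}). Second, and mainly, we show that this set is generically a single point (Theorem~\ref{thm:point}). Let $\vartheta$ be the fraction of always-takers among those selected in the arm with the lower selection rate. Lee requires $\vartheta=1$. Here $\vartheta\ge1/2$ suffices, the constant cannot be lowered, and $\vartheta$ is itself identified. The condition holds automatically if attrition is at most one third in both arms. In the instrumental variable version of the model it is not needed at all (Corollary~\ref{cor:iv}). Third, we determine how precisely the effect can be learned (Theorems~\ref{thm:gmm} and~\ref{thm:ci}).

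These gains have a price. Our symmetry assumption is stronger than Okamoto's, although it is testable. Moreover, the root-$n$ rate is not uniform, and precision deteriorates when the strata have nearly the same centre. Theorem~\ref{thm:ci} quantifies this loss exactly in the normal case.

Section~\ref{sec:model} sets out the model and its identified set. Section~\ref{sec:point} establishes point identification. Section~\ref{sec:est} treats estimation and inference, Section~\ref{sec:num} gives a numerical illustration, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\subsection*{Related Literature}

Trimming bounds go back to \citet{HM}. Without monotonicity they were derived by \citet{ZR} and shown to be sharp by \citet{Imai}. \citet{Semenova} allows the direction of monotonicity to vary with covariates, and \citet{SKK} obtain sharp covariate-assisted bounds and efficient estimators with no monotonicity. \citet{HH} narrow the bounds using a semiparametric index structure, and \citet{CZ} use symmetry of the errors in a regression model with selection. Point identification within principal strata has relied on principal ignorability \citep{DL}, auxiliary variables \citep{JD}, or normal mixtures \citep{IR,ZRM}. Our results show that, generically and for two strata per cell, symmetry alone does the identifying work of normality.

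The closest mathematical results concern mixtures of two symmetric laws; see \citet{XYY} for a survey. \citet{BMV} and \citet{HWH} identify the mixture when the components have the \emph{same} shape. \citet{BDV} assume that one component is \emph{known}, and \citet{HoHo} that it is known up to location. To our knowledge, the case of two different unknown shapes has not been resolved. Such a mixture is often not identified on its own. We describe its rival decompositions and show that the second arm of an experiment eliminates them. We borrow three devices from this literature: inversion by a series \citep{BMV}, odd estimating functions \citep{MS}, and conditions on the tails of characteristic functions \citep{HoHo}.

Finally, \citet{Feller} document the effects of weak separation in normal principal stratification models. Our confidence interval projects a nonparametric confidence ball, in the manner of \citet{Donoho}. The rate $1/\sqrt{\log n}$ also arises in the different problem of adapting to an unknown contamination level \citep{LG}.

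\section{The Identified Set under Stratum Symmetry}\label{sec:model}

\subsection{General Selection Model and Symmetry Assumption}

We work in the model of \citet{Lee}. The vectors $(Y_{1i}^*,Y_{0i}^*,S_{1i},S_{0i},D_i)$ of potential outcomes, potential selection indicators and binary treatment are i.i.d. The data are $(Y_i,S_i,D_i)$, where $S_i=S_{di}$ and $Y_i=S_{di}Y_{di}^*$ when $D_i=d$. The target is
\[
\tau=\E[Y_{1i}^*-Y_{0i}^*\mid S_{0i}=S_{1i}=1].
\]

\begin{assumption}[Independent Assignment]\label{as:ind}
$D_i$ is independent of $(Y_{1i}^*,Y_{0i}^*,S_{1i},S_{0i})$, and $0<\Prob[D_i=1]<1$.
\end{assumption}

\begin{assumption}[Stratum Symmetry]\label{as:sym}
For $d,s\in\{0,1\}$, the law of $Y_{di}^*$ given $S_{di}=1$ and $S_{1-d,i}=s$ has a finite mean and is symmetric about it, whenever this event has positive probability.
\end{assumption}

Both assumptions are maintained throughout. The data identify the measures
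\[
M_d(A)=\Prob[Y_i\in A,\ S_i=1\mid D_i=d],\qquad \alpha_d=M_d(\R).
\]
Label the arms so that $\alpha_0\le\alpha_1$. Let $\rho>0$ be the share of always-takers and $\rho_d=\alpha_d-\rho$ the share selected in arm $d$ only. Thus $\rho_1$ is the share of compliers and $\rho_0$ that of defiers, and
\[
\vartheta=\Prob[S_{1i}=1\mid S_{0i}=1]=\rho/\alpha_0 .
\]
The assumptions imply that
\begin{equation}\label{eq:structure}
M_d=\mu_d+\nu_d,\qquad \mu_d(\R)=\rho,\quad \nu_d(\R)=\rho_d,\quad \rho+\rho_0+\rho_1\le1,
\end{equation}
where the nonnegative measures $\mu_d$ and $\nu_d$ are symmetric about some centres $a_d$ and $b_d$. We set $b_d=a_d$ if $\rho_d=0$. Conversely, any such measures arise from a model satisfying the assumptions: draw the stratum first, and then draw the outcomes independently.

We call $(\mu_0,\nu_0,\mu_1,\nu_1)$ a \emph{structure}, and write $\theta=(\rho,a_0,b_0,a_1,b_1)$ and $\delta_d=b_d-a_d$. Then $\tau=a_1-a_0$. A \emph{rival} is any structure with the same $M_0$ and $M_1$, and primes denote its parameters. The \emph{shapes} $G_d$ and $H_d$ are the laws $\mu_d/\rho$ and $\nu_d/\rho_d$ recentred at zero. Their characteristic functions $g_d$ and $h_d$ are real and continuously differentiable.

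\begin{remark}
Assumption~\ref{as:sym} contains the normal principal stratification model without covariates. It allows the strata to differ in mean, variance and tails, and it allows the observed outcomes to be skewed. It does not require defiers and always-takers to have the same outcome distribution, as \citet{Okamoto} does. It typically fails when selection truncates on the outcome itself.
\end{remark}

\subsection{Periodic Moments and Sharp Identification}

Consider one arm and drop its index. For $a\ne b$, let
\[
w(y)=\frac{b-y}{b-a},
\]
so that $w(a)=1$ and $w(b)=0$. The function $\sin(k\pi w)$ is odd about both $a$ and $b$, and so it integrates to zero under both components. The next theorem shows that these are all the equality restrictions. Let $R_c$ denote reflection about $c$, and let $T=R_bR_a$ be the shift by $2(b-a)$, both acting on measures.

\begin{theorem}\label{thm:split}
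Let $M$ be a finite measure with a finite first moment, and let $a\neq b$. Then $M=\mu+\nu$ for nonnegative measures $\mu$ and $\nu$, symmetric about $a$ and $b$ respectively, if and only if
\begin{align}
&\int\sin(k\pi w)\,dM=0&&\text{for all integers }k\ge1,\label{eq:sine}\\
&0\le\sum_{j\ge0}T^j(M-R_bM)(A)\le M(A)&&\text{for all bounded Borel sets }A.\label{eq:pos}
\end{align}
In that case the decomposition is unique, $\mu(A)$ equals the series in \eqref{eq:pos}, and
\begin{equation}\label{eq:mass}
\mu(\R)=\int w\,dM .
\end{equation}
\end{theorem}

The sharp identified set follows. A value of $\theta$ with $\rho>0$ is compatible with the data if and only if $\alpha_0+\alpha_1-1\le\rho\le\alpha_0$ and each arm satisfies one of two conditions:
\begin{itemize}
\item $a_d=b_d$, and $M_d$ is symmetric about this point; or
\item $a_d\ne b_d$, conditions \eqref{eq:sine} and \eqref{eq:pos} hold, and $\int w_d\,dM_d=\rho<\alpha_d$.
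\end{itemize}
Since \eqref{eq:sine} imposes infinitely many equations on two centres, the model is testable.

\section{Closing the Bounds}\label{sec:point}

\subsection{Motivation and Idea}

Counting equations suggests that one arm should determine its own centres. This is false.

\begin{example}\label{ex:alias}
Suppose that $G_d=H_d$ and $\rho<\rho_d$. Move a mass $\rho$ from $\nu_d$ to $\mu_d$, keeping its shape and location. The enlarged component has mass $2\rho$ and is symmetric about $(a_d+b_d)/2$. The remainder is still symmetric about $b_d$.
\end{example}

The example reflects a general phenomenon. Condition \eqref{eq:sine} depends on the centres only through the lattice $a+(b-a)\Z$, and it continues to hold on every finer lattice. We call such solutions \emph{aliases}. We first show that, generically, there are no other solutions. By \eqref{eq:mass}, an alias in arm $d$ assigns to always-takers a share that is an integer combination of $\rho$ and $\rho_d$. The two arms must agree on this share, and that requirement removes the aliases.

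\subsection{Assumptions and Point Identification}

Suppose that $\rho_d>0$ and $a_d\ne b_d$. We call arm $d$ \emph{rigid} if, for all $t>0$ and $c\in\R$,
\[
\int\sin\{kt(y-c)\}\,dM_d(y)=0\ \text{ for all }k\ge1
\quad\Longrightarrow\quad t(a_d-c),\ t(b_d-c)\in\pi\Z .
\]

\begin{assumption}[Regular Shapes]\label{as:shape}
The product $g_dh_d$ has at most countably many zeros. For every $t>0$, it is nonzero at two or more of the points $t,2t,3t,\dots$.
\end{assumption}

This holds whenever the characteristic functions have no zeros, as for all scale mixtures of normals. It also permits the isolated zeros that come with bounded support. It concerns only the true shapes. Rivals may have any symmetric shapes.

\begin{lemma}\label{lem:rigid}
(i) Fix shapes satisfying Assumption~\ref{as:shape}. Arm $d$ is rigid for Lebesgue almost every value of $(\rho/\rho_d,\delta_d)$.

(ii) Suppose that $g_d(t)h_d(t)\ne0$ for all large $t$, and that $|h_d(t)/g_d(t)|$ has a limit in $[0,\infty]$ as $t\to\infty$. If this limit differs from $\rho/\rho_d$, then arm $d$ is rigid for every $\delta_d\ne0$.
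\end{lemma}

The limit in (ii) exists for any pair of normal, logistic, Laplace or Student laws, with any scales. We can now state the main result.

\begin{theorem}\label{thm:point}
Suppose that both arms are rigid and that $\rho,\rho_0,\rho_1$ are linearly independent over the rationals. For any fixed shapes satisfying Assumption~\ref{as:shape}, this is the case for Lebesgue almost every $(\rho,\rho_0,\rho_1,a_0,b_0,a_1,b_1)$.
\begin{itemize}
\item[(i)] For every rival there is an integer $j$ with $1\le j<1/\vartheta$ such that
\[
\rho'=j\rho,\qquad b_d'=b_d,\qquad a_d'=b_d+(a_d-b_d)/j\qquad(d=0,1).
\]
In particular, the identified set for $\tau$ has fewer than $1/\vartheta$ elements.
\item[(ii)] If $\vartheta\ge1/2$, then $\tau$, the shares, the centres and the four shapes are point identified.
\item[(iii)] The constant $1/2$ cannot be lowered. If $G_d=H_d$ in both arms, then $\tau$ is not point identified at any parameter value with $\vartheta<1/2$ and $\tau\ne b_1-b_0$.
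\end{itemize}
\end{theorem}

Part (ii) does not require the researcher to know that $\vartheta\ge1/2$, because rivals are unrestricted. The condition can nevertheless often be read off the selection rates. Since $\rho\ge\alpha_0+\alpha_1-1$, it holds whenever $\alpha_1+\alpha_0/2\ge1$. This is so in the experiment analysed by \citet{Okamoto}, where the attrition rates are $15.3\%$ and $10.5\%$.

\begin{remark}[Rational shares]\label{rem:rational}
Only finitely many integer relations matter. Let $A_d$ be the 1-Wasserstein distance between $M_d/\alpha_d$ and its reflection about its mean. Every rival satisfies $|\delta_d'|\ge A_d$ (see \eqref{eq:gap}), and $A_d>0$ in a rigid arm. The proof of Theorem~\ref{thm:point} then only needs the relations $j_1\rho+l_1\rho_1=j_0\rho+l_0\rho_0$ with $|j_d|,|l_d|\le1+|\delta_d|/A_d$ to be trivial.
\end{remark}

\begin{remark}[A condition on the shapes is needed]
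Let $G_1=H_1$ be uniform on $[-1,1]$. Put $p=\rho/\alpha_1$, and suppose that $|\delta_1|<\min\{p,1-p\}$. Let $a'$ be the mean of $M_1/\alpha_1$ minus $1-p$. Each uniform component can be cut into two intervals, centred at $a'$ and $a'+1$. By \eqref{eq:mass}, the pieces centred at $a'$ have total mass $\rho$. Since $a'\ne a_1$, identification fails on an open set of parameter values.
\end{remark}

\subsection{Monotone Selection and Noncompliance}

A researcher who accepts monotonicity needs symmetry in one arm only. In that case there is also a result with no exceptional set.

\begin{corollary}\label{cor:mono}
Maintain $S_{1i}\ge S_{0i}$, let $q_0=\alpha_0/\alpha_1<1$, and impose symmetry for $d=1$ only.

(i) If arm $1$ is rigid and $q_0$ is irrational, then $\tau$ is point identified.

(ii) If $M_1$ is not symmetric and $\int e^{\epsilon|y|}dM_1<\infty$ for some $\epsilon>0$, then the identified set for $\tau$ is finite.
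\end{corollary}

Next, read $D_i$ as a binary instrument, $S_{di}$ as treatment take-up, and $Y_{di}^*$ as the outcome when the instrument equals $d$. The outcome is now observed whatever the value of $S_i$. Each of the four cells of $(D_i,S_i)$ again mixes two strata.

\begin{corollary}\label{cor:iv}
In this model, let $Y_{0i}^*$ and $Y_{1i}^*$ be symmetric with finite means in each of the four strata. Fix shapes such that the pair in each cell satisfies Assumption~\ref{as:shape}. For almost every value of the shares and the eight centres, all shares, centres and shapes are point identified. In particular, $\E[Y_{1i}^*-Y_{0i}^*\mid S_{1i}>S_{0i}]$ is point identified.
\end{corollary}

This parameter is the local average treatment effect of \citet{IA} when the exclusion restriction holds. The corollary assumes neither that restriction nor any bound on the share of defiers.

\section{Estimation and Inference}\label{sec:est}

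Let $n_d$ be the size of arm $d$ and $\widehat M_d(A)=n_d^{-1}\sum_{i:D_i=d}S_i\mathbf 1\{Y_i\in A\}$. For a signed measure $M$, define
\[
\|M\|=|M(\R)|+\int_0^\infty|M((y,\infty))|\,dy+\int_{-\infty}^0|M((-\infty,y])|\,dy .
\]
Integration by parts gives, for any Lipschitz function $\psi$,
\begin{equation}\label{eq:lip}
\Big|\int\psi\,dM\Big|\le\max\{|\psi(0)|,\operatorname{Lip}(\psi)\}\,\|M\| .
\end{equation}
Where measurability is in doubt, probability statements refer to outer probability.

\subsection{When the Centres Are Separated}

Fix $K\ge2$. Let $m_{Ki}(\theta)$ stack, for $d=0,1$, the $K+1$ moment functions
\[
\mathbf 1\{D_i=d\}\{S_iw_d(Y_i)-\rho\},\qquad
\mathbf 1\{D_i=d\}\,S_i\sin\{k\pi w_d(Y_i)\}\quad(k=1,\dots,K),
\]
where $w_d(y)=(b_d-y)/(b_d-a_d)$. They have mean zero at the true $\theta$ by Theorem~\ref{thm:split}. Write $J_K=\E[\partial m_{Ki}/\partial\theta^\top]$ and $\Sigma_K=\E[m_{Ki}m_{Ki}^\top]$.

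The first step finds the right lattice. Let $\tilde\theta$ be the parameter of a structure that minimises $\max_d\|M_d'-\widehat M_d\|$ to within $1/n$. The second step is one GMM update,
\[
\hat\theta_K=\tilde\theta-(\hat J^\top\hat\Sigma^{-1}\hat J)^{-1}\hat J^\top\hat\Sigma^{-1}\,\frac1n\sum_{i=1}^n m_{Ki}(\tilde\theta),
\]
where $\hat J$ and $\hat\Sigma$ are the sample analogues at $\tilde\theta$. Neither step needs a bandwidth or a compact parameter space.

\begin{assumption}[Regularity]\label{as:reg}
(i) The parameter $\theta$ is point identified, all four strata have positive probability, and $\delta_0\delta_1\ne0$.
(ii) The shapes have densities and finite third absolute moments.
(iii) In each arm, the vectors $\big((-1)^kg_d(k\pi/\delta_d)\big)_{k\le K}$ and $\big(h_d(k\pi/\delta_d)\big)_{k\le K}$ are linearly independent.
\end{assumption}

\begin{lemma}\label{lem:stable}
(i) Assumption~\ref{as:reg}-(iii) holds for every $K\ge2$ if $g_d$ and $h_d$ are positive. Under Assumption~\ref{as:shape}, it holds for almost every $\delta_d$ once $K$ is large enough.

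(ii) Under Assumption~\ref{as:reg}, there are $\epsilon,C>0$ such that every structure with $\Delta:=\max_d\|M_d'-M_d\|\le\epsilon$ satisfies $|\theta'-\theta|\le C\Delta$.
\end{lemma}

Part (ii) shows that identification is stable, although Theorem~\ref{thm:point} involves an arithmetic condition.

\begin{theorem}\label{thm:gmm}
Under Assumption~\ref{as:reg},
\[
\sqrt n(\hat\theta_K-\theta)\to_d\mathcal N(0,V_K),\qquad V_K=(J_K^\top\Sigma_K^{-1}J_K)^{-1},
\]
and the sample analogue of $V_K$ is consistent. Suppose also that the four densities are positive and have finite Fisher information for location. Then, as $K\to\infty$, $V_K$ decreases to the semiparametric efficiency bound for $\theta$.
\end{theorem}

\subsection{When the Separation Is Unknown}

The normal approximation is pointwise and should not be trusted when $\delta_d$ is small. We therefore give an interval whose validity requires neither identification nor separation. Fix $\vartheta_L\in(0,1]$ and $B<\infty$. Let $\mathcal S$ be the class of structures with $\rho\ge\vartheta_L\alpha_0$ and $\int|y|^3dM_d\le B$ for both $d$. The first restriction is the lower bound used by \citet{Okamoto}; Theorem~\ref{thm:point} suggests $\vartheta_L=1/2$. For $\gamma\in(0,1/2)$, let $\mathrm{CI}$ be the smallest interval containing $\tau'$ for every structure in $\mathcal S$ with
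\begin{equation}\label{eq:ball}
\|M_d'-\widehat M_d\|\le\frac{1+12B^{1/3}}{\gamma\sqrt{n_d}}\qquad(d=0,1).
\end{equation}
An empty arm imposes no constraint.

\begin{theorem}\label{thm:ci}
(i) For every $n$ and every structure in $\mathcal S$, $\Prob[\tau\in\mathrm{CI}]\ge1-\gamma$.

(ii) Under Assumption~\ref{as:reg}, the length of $\mathrm{CI}$ is $O_p(n^{-1/2})$.

(iii) Suppose that $M_d=\alpha_d\,\mathcal N(\eta_d,\sigma_d^2)$ with $\int|y|^3dM_d<B$, $0<\alpha_0<\alpha_1$ and $\alpha_0+\alpha_1-\vartheta_L\alpha_0\le1$. Put
\[
p_d=\frac{\vartheta_L\alpha_0}{\alpha_d},\qquad
L_n=\frac{2\pi}{\sqrt{\log n}}\,\big\{(1-p_0)\sigma_0+(1-p_1)\sigma_1\big\}.
\]
Then the length of $\mathrm{CI}$ is at most $\{1+o_p(1)\}L_n$. Conversely, for every $\epsilon>0$, any interval with coverage $1-\gamma$ throughout $\mathcal S$ has length at least $(1-\epsilon)L_n$ with probability at least $1-2\gamma-o(1)$.
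\end{theorem}

Thus the interval shrinks to a point even when the data show no sign of mixing, whereas trimming bounds keep a fixed width. It then shrinks slowly, and no valid procedure does better. The constant in \eqref{eq:ball} is explicit but conservative, and we have not tried to optimise it.

\section{Numerical Illustration}\label{sec:num}

Example 1 of \citet{Okamoto} has $(\rho,\rho_0,\rho_1)=(0.475,0.025,0.3)$. The always-takers' and defiers' outcomes are $\mathcal N(0,1/2)$, and the compliers' outcomes are $\mathcal N(2,1/2)$, so that $\tau=0$. The reported Lee bounds are $[0.02,1.46]$. With $\vartheta_L=0.95$ and symmetry for always-takers, they are $[-0.0026,1.49]$. We show that under stratum symmetry, with the same $\vartheta_L$, the identified set is $\{0\}$. The shares are rational and $\delta_0=0$, so this design even lies in the exceptional set of Theorem~\ref{thm:point}.

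In the control arm, suppose that a rival has $a_0'\ne b_0'$. Since $M_0$ is a centred normal, \eqref{eq:sine} gives $\sin\{\pi w_0'(0)\}=0$. But \eqref{eq:mass} gives $w_0'(0)=\rho'/\alpha_0\in(0,1)$. Hence $a_0'=b_0'=0$.

The treated arm is rigid by Lemma~\ref{lem:rigid}-(ii). Therefore $j=w_1'(0)$ and $s=w_1'(0)-w_1'(2)=2/\delta_1'$ are integers, and \eqref{eq:mass} reads
\[
31\rho'/\alpha_1=31j-12s .
\]
The restriction $0.95\alpha_0\le\rho'\le\alpha_0$ forces this integer to be $19$ or $20$, so $s\equiv1$ or $19\pmod{31}$. The density $f$ of $M_1$ satisfies $f(y)\le f(2a_1'-y)+f(2b_1'-y)$. Letting $y\to\infty$ gives $\max\{a_1',b_1'\}\ge1$. The mean $24/31$ lies between the two centres, so $|\delta_1'|\ge7/31$ and $|s|<9$. Thus $s=1$, $j=1$ and $a_1'=0$.

The Jacobian \eqref{eq:jac} indicates when such information is useful in practice. For normal shapes with standard deviation $\sigma$, the $k$th sine moment is damped by the factor $\exp\{-k^2\pi^2\sigma^2/(2\delta_d^2)\}$. For $k=1$, this factor is about $0.58$, $0.29$ and $0.007$ when the centres are three, two and one standard deviations apart. Precision is therefore best when the strata differ most, which is also when selection bias is largest.

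\section{Conclusion}\label{sec:conc}

Symmetry in one stratum narrows the Lee bounds. Symmetry in all observed strata generically closes them, and it replaces monotonicity by the requirement that always-takers be at least as numerous as defiers. The identified effect can be estimated at the root-$n$ rate, and the cost of weak separation is known exactly in the normal case. Two practical questions remain: how best to compute the first-step estimator and the interval, each of which is an infinite-dimensional linear programme for fixed centres, and how to use covariates to increase the separation between strata.

\begin{thebibliography}{99}\small
\bibitem[Bordes et al.(2006a)]{BDV} Bordes, L., Delmas, C., and Vandekerkhove, P. (2006a). Semiparametric estimation of a two-component mixture model where one component is known. \emph{Scandinavian Journal of Statistics}, 33:733--752.
\bibitem[Bordes et al.(2006b)]{BMV} Bordes, L., Mottelet, S., and Vandekerkhove, P. (2006b). Semiparametric estimation of a two-component mixture model. \emph{Annals of Statistics}, 34:1204--1232.
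\bibitem[Chen and Zhou(2010)]{CZ} Chen, S. and Zhou, Y. (2010). Semiparametric and nonparametric estimation of sample selection models under symmetry. \emph{Journal of Econometrics}, 157:143--150.
\bibitem[Ding and Lu(2017)]{DL} Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. \emph{Journal of the Royal Statistical Society B}, 79:757--777.
\bibitem[Donoho(1988)]{Donoho} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics}, 16:1390--1420.
\bibitem[Feller et al.(2016)]{Feller} Feller, A., Greif, E., Miratrix, L., and Pillai, N. (2016). Principal stratification in the Twilight Zone: Weakly separated components in finite mixture models. arXiv:1602.06595.
\bibitem[Heckman(1979)]{Heckman} Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica}, 47:153--161.
\bibitem[Hohmann and Holzmann(2013)]{HoHo} Hohmann, D. and Holzmann, H. (2013). Semiparametric location mixtures with distinct components. \emph{Statistics}, 47:348--362.
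\bibitem[Honor\'e and Hu(2020)]{HH} Honor\'e, B. E. and Hu, L. (2020). Selection without exclusion. \emph{Econometrica}, 88:1007--1029.
\bibitem[Horowitz and Manski(1995)]{HM} Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, 63:281--302.
\bibitem[Hunter et al.(2007)]{HWH} Hunter, D. R., Wang, S., and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. \emph{Annals of Statistics}, 35:224--251.
\bibitem[Imai(2008)]{Imai} Imai, K. (2008). Sharp bounds on the causal effects in randomized experiments with ``truncation-by-death''. \emph{Statistics and Probability Letters}, 78:144--149.
\bibitem[Imbens and Angrist(1994)]{IA} Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62:467--475.
\bibitem[Imbens and Rubin(1997)]{IR} Imbens, G. W. and Rubin, D. B. (1997). Bayesian inference for causal effects in randomized experiments with noncompliance. \emph{Annals of Statistics}, 25:305--327.
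\bibitem[Jiang and Ding(2021)]{JD} Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. \emph{Statistical Science}, 36:493--508.
\bibitem[Lee(2009)]{Lee} Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies}, 76:1071--1102.
\bibitem[Luo and Gao(2024)]{LG} Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.
\bibitem[Maiboroda and Sugakova(2011)]{MS} Maiboroda, R. and Sugakova, O. (2011). Generalized estimating equations for symmetric distributions observed with admixture. \emph{Communications in Statistics: Theory and Methods}, 40:96--116.
\bibitem[Okamoto(2025)]{Okamoto} Okamoto, Y. (2025). Robustify and tighten the Lee bounds: A sample selection model under stochastic monotonicity and symmetry assumptions. \emph{The Econometrics Journal}, doi:10.1093/ectj/utaf001. Numbering follows arXiv:2311.00439, March 2024.
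\bibitem[Semenova(2025)]{Semenova} Semenova, V. (2025). Generalized Lee bounds. \emph{Journal of Econometrics}.
\bibitem[Semenova et al.(2026)]{SKK} Semenova, V., Khandamiryan, G., and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Xiang et al.(2019)]{XYY} Xiang, S., Yao, W., and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. \emph{Statistical Science}, 34:391--404.
\bibitem[Zhang and Rubin(2003)]{ZR} Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{Journal of Educational and Behavioral Statistics}, 28:353--368.
\bibitem[Zhang et al.(2009)]{ZRM} Zhang, J. L., Rubin, D. B., and Mealli, F. (2009). Likelihood-based analysis of causal effects of job-training programs using principal stratification. \emph{Journal of the American Statistical Association}, 104:166--176.
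\end{thebibliography}

\section*{Appendix: Proof of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use two classical facts. \emph{Steinhaus's theorem}, in multiplicative form: if $E\subset(0,\infty)$ has positive Lebesgue measure, then $\{u/t:u,t\in E\}$ contains a neighbourhood of $1$. \emph{Sard's theorem}: the critical values of a $C^1$ function of one variable form a null set. The arm index is dropped when only one arm is involved.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:split}:}
Put $N=M-R_bM$. The translates of a bounded set have bounded overlap, so $\sum_{j\in\Z}T^jN$ converges absolutely on bounded sets.

Suppose that $M=\mu+\nu$ as stated. Then \eqref{eq:sine} holds because $\sin(k\pi w)$ is odd about $a$ and about $b$. Equation \eqref{eq:mass} holds because $w$ is affine with $w(a)=1$ and $w(b)=0$. Moreover, $N=\mu-R_b\mu=\mu-T\mu$, so that
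\[
\mu=\sum_{j=0}^{J-1}T^jN+T^J\mu .
\]
The last term tends to zero on bounded sets. This gives the formula for $\mu$, its uniqueness, and \eqref{eq:pos}.

Conversely, assume \eqref{eq:sine} and \eqref{eq:pos}. The series defines a measure $\mu$ with $0\le\mu\le M$. Since $w\circ R_b=-w$,
\[
\int e^{ik\pi w}dN=2i\int\sin(k\pi w)\,dM=0\qquad(k\in\Z).
\]
These are the Fourier coefficients of the periodic measure $\sum_{j\in\Z}T^jN$, which therefore vanishes. We have $R_aT^j=T^{-j}R_a$ and $R_aN=T^{-1}R_bN=-T^{-1}N$. Hence $R_a\mu=-\sum_{j\le-1}T^jN=\mu$. Finally, $R_b\mu=T\mu=\mu-N$, which says that $M-\mu$ is symmetric about $b$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:rigid}:}
Let $\lambda=\rho/\rho_d$, $x=t(a-c)$ and $z=t(b-c)=x+t\delta$. The premise in the definition of rigidity is
\begin{equation}\label{eq:Ek}
\lambda g(kt)\sin kx+h(kt)\sin kz=0\qquad(k\ge1).
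\end{equation}

(i) We show that the pairs $(\lambda,\delta)$ for which \eqref{eq:Ek} has a solution with $(x,z)\notin(\pi\Z)^2$ form a null set. Let $\mathcal T$ be the countable set of $t>0$ such that $g(kt)h(kt)=0$ for some $k$.

\emph{Step 1: $t\in\mathcal T$.} Fix $t$, and choose $j\ne l$ such that $gh$ is nonzero at $jt$ and $lt$. Put $Q_k=\lambda g(kt)+h(kt)e^{ikt\delta}$. Equation \eqref{eq:Ek} says that $e^{ikx}Q_k$ is real, so $\operatorname{Im}(Q_j^{\,l}\,\overline{Q}_l^{\,j})=0$. The left side is real analytic in $(\lambda,\delta)$ and polynomial in $\lambda$. Its coefficient of $\lambda^{j+l-1}$ is $c_1\sin(jt\delta)-c_2\sin(lt\delta)$ with $c_1c_2\ne0$, so it does not vanish identically. Its zero set is null, and so is the union of these sets over $t\in\mathcal T$.

\emph{Step 2: $t\notin\mathcal T$.} Let $r=h/g$, which is $C^1$ and nonzero on the open set $\{gh\ne0\}$. By \eqref{eq:Ek} with $k=1$, $\sin x$ and $\sin z$ vanish together, so both are nonzero, and
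\[
(\lambda,\delta)=\Big(-r(t)\frac{\sin z}{\sin x},\ \frac{z-x}{t}\Big).
\]
Thus solutions in which $(x,z)$ is a given $C^1$ function of $t$ produce only a $C^1$ curve of pairs $(\lambda,\delta)$, which is null. In particular, we may discard the countably many constant pairs $(x,z)\in(\pi\mathbb Q)^2$.

Put $s_k=r(kt)/r(t)$. Dividing the equations for $k=2,3$ by that for $k=1$ gives $\cos x=s_2\cos z$ and $4\cos^2x-1=s_3(4\cos^2z-1)$. Hence
\begin{equation}\label{eq:cos}
4(s_2^2-s_3)\cos^2z=1-s_3 .
\end{equation}
Suppose that $s_2^2\ne s_3$. If $\cos z=0$, then $\cos x=0$, and this case has been discarded. Otherwise $0<|\cos z|<1$ and $|\cos x|<1$. Then \eqref{eq:cos} and $\cos x=s_2\cos z$ express $(x,z)$ as one of countably many $C^1$ functions of $t$, each defined on an open set. These solutions contribute a null set.

\emph{Step 3: $t\notin\mathcal T$ and $s_2^2=s_3$.} Now \eqref{eq:cos} gives $s_3=1$, so $|\cos x|=|\cos z|$ and $z\equiv\pm x\pmod\pi$. As the rational case has been discarded, $|\sin kx|=|\sin kz|\ne0$ for all $k$. By \eqref{eq:Ek}, $\lambda=|r(t)|$ for some $t$ in the Borel set
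\[
E=\{t\notin\mathcal T:\ |r(kt)|=|r(t)|\text{ for all }k\ge1\}.
\]
It remains to show that $|r|(E)$ is null. By Sard's theorem, we may ignore the critical points of $r$. The rest of $\{gh\neq0\}$ is a countable union of intervals $I$ on which $|r|$ is strictly monotone. If $E\cap I$ had positive measure, Steinhaus's theorem would give $t,u\in E\cap I$ and an integer $k\ge1$ with $ku=(k+1)t$. Then
\[
|r(u)|=|r(ku)|=|r((k+1)t)|=|r(t)|,
\]
contradicting strict monotonicity. So $E\cap I$ is null, and so is its image under the $C^1$ function $|r|$.

(ii) Let $\ell$ be the limit, and suppose first that $\ell<\infty$. By \eqref{eq:Ek}, $\lambda^2\sin^2kx-\ell^2\sin^2kz\to0$ as $k\to\infty$. The Ces\`aro mean of $\sin^2kx$ is $1/2$ if $x\notin\pi\Z$, and zero otherwise. If $x\notin\pi\Z$, it follows that $\lambda^2\in\{0,\ell^2\}$, which is excluded. So $x\in\pi\Z$. Then $\sin kz=0$ for all large $k$, and $z\in\pi\Z$. If $\ell=\infty$, exchange the roles of the two components. \hfill$\square$

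\medskip\noindent\textbf{Proof of Theorem \ref{thm:point}:}
Rationally dependent shares lie on countably many planes. By Lemma~\ref{lem:rigid}-(i) and Fubini's theorem, the parameter values at which an arm is not rigid also form a null set. This proves the statement about almost every parameter value.

(i) A rigid arm is not symmetric. Indeed, symmetry about some $c$ would make the premise of rigidity true for every $t$, so that $t\delta_d\in\pi\Z$ for every $t$, which is impossible. Hence, in any rival, both components of each arm have positive mass and $a_d'\ne b_d'$.

Apply \eqref{eq:sine} to the rival, and then rigidity with $c=b_d'$ and $t=\pi/|\delta_d'|$. We find that
\[
j_d:=w_d'(a_d)\quad\text{and}\quad l_d:=w_d'(b_d)
\]
are integers. Now evaluate \eqref{eq:mass} for the rival using the true decomposition of $M_d$:
\begin{equation}\label{eq:match}
\rho'=\int w_d'\,dM_d=j_d\rho+l_d\rho_d\qquad(d=0,1).
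\end{equation}
Subtracting the two equations and using rational independence, we get $l_0=l_1=0$ and $j_0=j_1=:j$. Since $0<\rho'<\alpha_0$, we have $1\le j<1/\vartheta$. Finally, $w_d'(b_d)=0$ gives $b_d'=b_d$, and $w_d'(a_d)=j$ gives the formula for $a_d'$.

(ii) If $\vartheta\ge1/2$, then $j=1$ and $\theta'=\theta$. The components coincide by the uniqueness in Theorem~\ref{thm:split}.

(iii) If $\vartheta<1/2$, then $\rho<\rho_0\le\rho_1$. Apply Example~\ref{ex:alias} in both arms. The new shares are $2\rho$, $\rho_0-\rho$ and $\rho_1-\rho$, and their sum is at most one. This rival has $\tau'=(\tau+b_1-b_0)/2\ne\tau$. \hfill$\square$

\medskip\noindent\textbf{Proof of Remark \ref{rem:rational} and Corollary \ref{cor:mono}:}
Let $Y\sim M_d/\alpha_d$ have mean $\bar y$. In a rival, let $Z\in\{a',b'\}$ be the centre of the component from which $Y$ is drawn, and put $p'=\rho'/\alpha_d$. Then $2Z-Y$ has the law of $Y$. Coupling it with $2\bar y-Y$ gives
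\begin{equation}\label{eq:gap}
A_d\le2\,\E|Z-\bar y|=4p'(1-p')|\delta'|\le|\delta'| .
\end{equation}
In \eqref{eq:match}, we therefore have $|j_d-l_d|=|\delta_d/\delta_d'|\le|\delta_d|/A_d$. Also $\rho'/\alpha_d\in(0,1)$ lies between $j_d$ and $l_d$. This proves the bound in Remark~\ref{rem:rational}.

Under monotonicity, $\rho=\alpha_0$ and the always-takers' control mean are identified. For part (i), \eqref{eq:match} gives $\rho=j_1\rho+l_1\rho_1$. Since $\rho/\rho_1$ is irrational, $(j_1,l_1)=(1,0)$, and so $a_1'=a_1$.

For part (ii), every rival has $a_1'=\bar y-(1-q_0)\delta_1'$ and $w_1'(y)=q_0-(y-\bar y)/\delta_1'$. By \eqref{eq:sine}, $\pi/\delta_1'$ is a zero of
\[
t\mapsto\int\sin\{\pi q_0-t(y-\bar y)\}\,dM_1(y).
\]
This function is real analytic on $\R$ and nonzero at $t=0$. It therefore has finitely many zeros in $[-\pi/A_1,\pi/A_1]$, and this interval contains $\pi/\delta_1'$ by \eqref{eq:gap}. \hfill$\square$

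\medskip\noindent\textbf{Proof of Corollary \ref{cor:iv}:}
Let $\rho_N=1-\rho-\rho_0-\rho_1$ be the share of never-takers. For almost every parameter value, the four cells are rigid and $\rho,\rho_0,\rho_1,\rho_N$ are rationally independent. The proof of Theorem~\ref{thm:point}-(i), applied to the cells with $S_i=1$, gives $\rho'=j\rho$. Applied to the cells with $S_i=0$, whose common stratum is the never-takers, it gives $\rho_N'=l\rho_N$ for an integer $l$. The difference $\rho-\rho_N=\alpha_0+\alpha_1-1$ is identified, so $(j-1)\rho=(l-1)\rho_N$. Hence $j=l=1$. All centres then coincide, and so do the shapes by Theorem~\ref{thm:split}. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:stable}:}
(i) Put $t=\pi/|\delta|$. The determinant for $K=2$ is $-g(t)h(2t)-g(2t)h(t)$, which is nonzero if $g,h>0$. In general, suppose that $t\notin\mathcal T$ and that the vectors are dependent for every $K$. Then $r(kt)=(-1)^{k+1}r(t)$ for all $k$. If such $t$ formed a set of positive measure, Steinhaus's theorem would give two of them, $t$ and $u$, with $r(t)r(u)>0$ and $2ku=(2k+1)t$ for some $k$. This implies $-r(u)=r(t)$, a contradiction.

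(ii) We first show that $\theta'\to\theta$ along any sequence of structures with $\Delta\to0$. By \eqref{eq:lip}, $M_d'\to M_d$ weakly. The components are dominated by $M_d'$, so they are tight, and along a subsequence they converge weakly to measures with sum $M_d$. If such a limit is nonzero, the corresponding centres are bounded, because they are medians. The limit is then symmetric, and the centres converge to its centre.

The measure $M_d$ is not symmetric, since otherwise splitting it proportionally would give a rival with $a_d'=b_d'$. So neither limit in arm $d$ is zero. The limiting structure is therefore a rival, and its parameter is $\theta$ by Assumption~\ref{as:reg}-(i).

Next, let $\bar m(\theta')=\E[m_{Ki}(\theta')]$, computed under the true structure. This function is $C^1$ near $\theta$, and $\bar m(\theta)=0$. We have $\partial w/\partial a=w/\delta$ and $\partial w/\partial b=(1-w)/\delta$. The symmetry of the components then gives
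\begin{equation}\label{eq:jac}
\frac{\partial}{\partial(a,b)}\int\sin(k\pi w)\,dM_d=\frac{k\pi}{\delta}\Big((-1)^k\rho\,g(k\pi/\delta),\ \rho_d\,h(k\pi/\delta)\Big).
\end{equation}
By Assumption~\ref{as:reg}-(iii), the sine moments have rank four in the centres. They do not involve $\rho$, while the linear moments have a nonzero derivative in $\rho$. Hence $J_K$ has full column rank, and $|\bar m(\theta')|\ge c|\theta'-\theta|$ near $\theta$ for some $c>0$.

On the other hand, the moments at $\theta'$ vanish under $(M_0',M_1')$. The functions $w_d'$ and $\sin(k\pi w_d')$ have bounded Lipschitz constants and bounded values at zero for $\theta'$ near $\theta$. So $|\bar m(\theta')|\le C\Delta$ by \eqref{eq:lip}, and the claim follows. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:gmm}:}
Suppose that $\int|y|^3dM_d\le B$. Given the assignments, we bound each term of the norm by its standard deviation and use Markov's inequality for the tails:
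\begin{equation}\label{eq:risk}
\E\big[\|\widehat M_d-M_d\|\,\big|\,n_d\big]\le\frac1{\sqrt{n_d}}\Big(\frac12+2\int_0^\infty\min\{1,B/y^3\}^{1/2}dy\Big)=\frac{1/2+6B^{1/3}}{\sqrt{n_d}} .
\end{equation}
The structure fitted in the first step has $\Delta\le2\max_d\|\widehat M_d-M_d\|+1/n=O_p(n^{-1/2})$. By Lemma~\ref{lem:stable}-(ii), $\tilde\theta-\theta=O_p(n^{-1/2})$.

The matrix $\Sigma_K$ is nonsingular. Indeed, a nontrivial linear combination of $w-\rho$ and the sines is a nonzero analytic function, and $M_d$ has a density. Near $\theta$, the moment functions and their continuous first derivatives are bounded by $C(1+|Y_i|)$. The uniform law of large numbers gives $\hat J\to_pJ_K$ and $\hat\Sigma\to_p\Sigma_K$, and a mean value expansion gives
\[
\sqrt n(\hat\theta_K-\theta)=-V_KJ_K^\top\Sigma_K^{-1}\,n^{-1/2}\sum_{i=1}^nm_{Ki}(\theta)+o_p(1).
\]
The central limit theorem proves the first claim.

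The efficiency bound is the inverse variance of the projection of the score for $\theta$ on the orthogonal complement of the nuisance tangent space \citep[Section 25.4]{vdV}. That space is the closed span of $D_i-\E[D_i]$ and the scores of two kinds of path:
\begin{itemize}
\item $d\nu_d$ is multiplied by $1+\epsilon s(y-b_d)$, with $s$ bounded and even. The change in $\rho_d$ is absorbed by the stratum that is never selected.
\item $d\mu_d$ is multiplied by $1+\epsilon s(y-a_d)$, with $s$ bounded and even, and $\int s\,dG_d=0$.
\end{itemize}
A square-integrable function of the data with mean zero in each arm has the form
\[
\sum_d\mathbf 1\{D_i=d\}\Big\{S_i\psi_d(Y_i)-\int\psi_d\,dM_d\Big\}.
\]
Because the densities are positive, it is orthogonal to the first kind of score if and only if $\psi_d$ is odd about $b_d$. It is orthogonal to the second kind if and only if $\psi_d-\kappa_d$ is odd about $a_d$ for some constant $\kappa_d$. Together, these conditions say that $\psi_d-\kappa_dw_d$ is odd about both centres, that is, an odd $2$-periodic function of $w_d$. In that case $\int\psi_d\,dM_d=\kappa_d\rho$.

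By \eqref{eq:sine}, the image of $M_d$ under $w_d$ modulo $2$ is symmetric. The sines therefore span the odd periodic functions in $L^2(M_d)$. Hence the orthogonal complement is exactly the closed span of the coordinates of $m_{Ki}(\theta)$ over all $K$.

Finite Fisher information makes the model for the data and the latent stratum differentiable in quadratic mean in $\theta$. This property passes to the observed data, whose score we denote by $\dot\ell$. Integration by parts gives $\E[m_{Ki}\dot\ell^\top]=-J_K$. The projection of $\dot\ell$ on the span of $m_{Ki}$ thus has variance $J_K^\top\Sigma_K^{-1}J_K$. These spans increase to the orthogonal complement, so this variance increases to the efficient information. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:ci}:}
By \eqref{eq:risk} and Markov's inequality, the true structure violates \eqref{eq:ball} with probability at most $\gamma/2$ in each arm. This proves (i). All structures satisfying \eqref{eq:ball} have $\Delta=O_p(n^{-1/2})$ uniformly, so (ii) follows from Lemma~\ref{lem:stable}-(ii).

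\emph{Upper bound in (iii).} Take a structure in $\mathcal S$ with small $\Delta$, and fix an arm. Let $\eta'$ be the mean of $M_d'/\alpha_d'$, and put $p'=\rho'/\alpha_d'$. Then $\eta'=\eta+O(\Delta)$ and $p'\ge p_d-O(\Delta)\ge p_d/2$. Also, $|a'|\le\int|y|\,dM_d'/\rho'$ is bounded. If $\delta'=0$, then $a'=\eta'$. Otherwise, put $t=\pi/|\delta'|$, so that
\begin{equation}\label{eq:angle}
t\,|\eta'-a'|=\pi(1-p')\le\pi(1-p_d/2).
\end{equation}
The function $\sin\{t(y-a')\}/t$ is $1$-Lipschitz and bounded by $|a'|$ at zero. It integrates to zero under $M_d'$. Integrating it under the normal measure $M_d$ and using \eqref{eq:lip}, we obtain
\[
e^{-\sigma^2t^2/2}\,|\sin\{t(\eta-a')\}|/t\le C\Delta .
\]
We may replace $\eta$ by $\eta'$ at the cost of enlarging $C$. By \eqref{eq:angle}, $|\sin\{t(\eta'-a')\}|\ge c\,t|\eta'-a'|$ for a constant $c>0$. Hence
\[
|\eta'-a'|\le\min\big\{C\Delta\,e^{\sigma^2t^2/2},\ \pi(1-p')/t\big\}.
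\]
Fix $\epsilon\in(0,1)$. Use the first bound when $t\le(1-\epsilon)\sqrt{\log n}/\sigma$, and the second otherwise. Uniformly over the structures defining $\mathrm{CI}$, this gives
\[
|a_d'-\eta_d|\le\frac{\pi(1-p_d)\sigma_d}{(1-\epsilon)\sqrt{\log n}}+o_p\big((\log n)^{-1/2}\big).
\]
Summing over the arms and letting $\epsilon\to0$ proves the upper bound.

\emph{Lower bound in (iii).} Let $\varphi$ be the standard normal density. For $\epsilon\in(0,1)$, put $\delta=(1-\epsilon)\pi/\sqrt{\log n}$ and
\[
\Lambda(y)=\frac{\sum_{j\ge0}\varphi(y-(2j+1)\delta)}{\sum_{j\in\Z}\varphi(y-(2j+1)\delta)} .
\]
With $c_j=e^{-(2j+1)^2\delta^2/2}$, we have
\[
\frac{\Lambda(y)}{1-\Lambda(y)}=\frac{\sum_{j\ge0}c_je^{(2j+1)\delta y}}{\sum_{j\ge0}c_je^{-(2j+1)\delta y}} .
\]
So $\Lambda$ is the distribution function of a variable $W$ that is symmetric about zero. Let $U$ be independent of $W$ and uniform on $[-\delta,\delta]$. By Poisson summation, $W+U$ has density
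\[
\frac{\Lambda(y+\delta)-\Lambda(y-\delta)}{2\delta}=\frac{\varphi(y)}{2\delta\sum_{j\in\Z}\varphi(y-2j\delta)}=\varphi(y)\big\{1+O(e^{-\pi^2/(2\delta^2)})\big\},
\]
uniformly in $y$. The relative error is $o(n^{-1/2})$.

Let $M_d'$ be $\alpha_d$ times the law of $\eta_d+\sigma_d(W+U)$. The $\chi^2$ divergence from the true law of one observation is $o(1/n)$. The laws of the two samples are therefore $o(1)$ apart in total variation.

In arm $d$, assign to the always-takers either the lowest or the highest fraction $p_d$ of the range of $U$. With either choice, both components are symmetric, the always-takers have share $\vartheta_L\alpha_0$, and their centre is $\eta_d\mp(1-p_d)\sigma_d\delta$. Making opposite choices in the two arms, in the two possible ways, gives two structures that belong to $\mathcal S$ for large $n$. They generate the same data, and their treatment effects differ by
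\[
2\delta\{(1-p_0)\sigma_0+(1-p_1)\sigma_1\}=(1-\epsilon)L_n .
\]
A valid interval contains both effects with probability at least $1-2\gamma$ under $(M_0',M_1')$. It therefore contains both with probability at least $1-2\gamma-o(1)$ under $(M_0,M_1)$. \hfill$\square$

\end{document}
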